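# The Exact Price of PAC-Bayes Derandomization for Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes theory certifies randomized classifiers, and passing to the deterministic majority vote classically costs up to a factor of 2. We show that a learned vote can do better than the randomized classifier, and we determine by how much. The answer is an explicit function $U$ of the KL divergence and the training margins of a posterior. It lies strictly below the PAC-Bayes-kl bound whenever that bound is below $1/2$, and it is at most half of the first-order and second-order bounds. We prove that $U$ is asymptotically optimal, constant included, among all certificates that are monotone in the convex margin losses. A deterministic algorithm attains $U$ with an overhead that is polylogarithmic in the VC dimension $d$ of the voters. Without a bound on $d$, the optimal certificate for deterministically learned votes is exactly $2U$. We also show that $O(\log^2 d)$ examples suffice to choose, without randomness, a single hypothesis whose risk matches the Gibbs risk of any given posterior.

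## 1 Introduction

PAC-Bayes bounds (McAllester, 1998; Seeger, 2002) are among the tightest generalization guarantees available. They control the average risk of a hypothesis drawn from a posterior distribution, whereas most applications deploy one fixed classifier.

The usual fixed classifier is the weighted majority vote. Its risk has been bounded through the first moment of the margin (Langford & Shawe-Taylor, 2002), the second moment (Lacasse et al., 2006; Masegosa et al., 2020; Wu et al., 2021), and the partition structure of the weights (Leblanc & Germain, 2025). Disintegrated bounds (Blanchard & Fleuret, 2007; Bastian et al., 2026) also certify a single classifier, but it has to be drawn at random.

Two questions underlie this literature. What is the smallest certificate that a single majority vote can have? And can the certified classifier be chosen rather than drawn, as Leblanc & Germain (2025) require?

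**Contributions.** Take a posterior $Q$, a prior $P$ and $m$ examples. Let $w(a)$ be the average weight of the wrong voters over the worst fraction $a$ of the examples, and define
$$
U=\max\Big\{r\ge 0:\ 2r\cdot \mathrm{kl}\big(\min\{w(2r),\tfrac12\}\,\big\|\,\tfrac12\big)\le \mathrm{KL}(Q\|P)/m\Big\}.
$$

1. One can learn a single weighted majority vote whose risk is at most $U$, up to lower-order terms, for all $Q$ simultaneously (Theorem 5).
2. No learner has a smaller monotone certificate. For deterministic learners of votes over unrestricted voter sets, the optimum is exactly $2U$ (Theorem 7 and Corollary 8).
3. For any given vote, changing the weight of one voter halves the first-order and second-order oracle bounds (Theorem 6).
4. Any posterior can be replaced by one deterministically chosen hypothesis using $O(\log^2 d)$ examples, where uniform convergence needs order $d$. At least $\Omega(\log^* d)$ examples are necessary (Theorems 2 and 3).

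## 2 Background and definitions

**Prediction problem.** A sample $S=(z_1,\dots,z_m)$ consists of i.i.d. examples $z=(x,y)\sim\mathcal D$, with any number of classes. A voter $h\in\mathcal H$ has loss $\ell(h,z)\in\{0,1\}$ and risk $R_{\mathcal D}(h)=\mathbb E_z\,\ell(h,z)$. We write $d$ for the VC dimension of $\{\ell(h,\cdot):h\in\mathcal H\}$. In binary classification this is the usual VC dimension.

We adopt the customary measurability conventions of VC theory; all our lower bounds use finite spaces. The letter $C$ denotes universal constants. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and sample sizes are at least 3.

### 2.1 PAC-Bayesian learning framework

For a distribution $Q$ over $\mathcal H$, let $W_Q(z)=\mathbb E_{h\sim Q}\,\ell(h,z)$ be the weight of the wrong voters. A finite list of classifiers is identified with the uniform distribution on its entries. The Gibbs risk and the majority vote risk are
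$$
R_{\mathcal D}(Q)=\mathbb E_z W_Q(z),\qquad B_{\mathcal D}(Q)=\mathbb P_z\big(W_Q(z)\ge \tfrac12\big).
$$
With more than two classes, $B_{\mathcal D}(Q)$ upper-bounds the risk of the plurality vote.

Let $\mathrm{kl}$ be the binary relative entropy and $\mathrm{kl}^{-1}(q,\kappa)=\max\{p:\mathrm{kl}(q\|p)\le\kappa\}$. The PAC-Bayes-kl bound (Seeger, 2002; Maurer, 2004) states that, with probability at least $1-\delta$, every $Q$ satisfies
$$
R_{\mathcal D}(Q)\le \mathrm{kl}^{-1}\Big(R_S(Q),\ \frac{\mathrm{KL}(Q\|P)+\ln(2\sqrt m/\delta)}{m}\Big),
$$
where $R_S(Q)$ is the empirical Gibbs risk.

The *profile* $\nu_S(Q)$ is the empirical distribution of $W_Q(z_1),\dots,W_Q(z_m)$. It carries the same information as the margin distribution. For a distribution $\nu$ on $[0,1]$, put
$$
G_\nu(t)=\int (w-t)_+\,d\nu(w).
$$
We write $\nu'\preceq\nu$ if $G_{\nu'}\le G_\nu$ on $[0,1]$. Equivalently, every nondecreasing convex loss has a mean under $\nu'$ that is at most its mean under $\nu$.

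## 3 Derandomization bounds

We begin with the choice of a single hypothesis, which is also a building block for majority votes.

**Definition (Selection rule).** A selection rule maps $n$ fresh examples to one classifier from a given collection. It is *deterministic* if it uses no other source of randomness.

### 3.1 A general bound

Suppose that $N$ classifiers have a small average risk. A random one is then good in expectation, while finding the best one takes order $\log N$ examples. The next lemma shrinks the collection to about $\sqrt N$ members, using a number of examples that does not depend on $N$.

**Lemma 1 (Tournament shortlist).** *Let $\mathcal L$ be a list of $N$ classifiers, $s\ge1$ an integer and $\zeta\in(0,1]$. There is a deterministic map from $s$ examples to a list $\mathcal L'$ of at most $5s\sqrt N/\zeta^2$ entries of $\mathcal L$, repetitions allowed, such that for every $\mathcal D$,*
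$$
\mathbb P\big(W_{\mathcal L'}(z)>W_{\mathcal L}(z)+\zeta\big)\le\frac1{s+1}.
$$
*The probability is over the $s$ examples and an independent $z$.*

Appendix B contains complete proofs of all results.

*Proof sketch.* We fix exponentially many candidate lists, only about $\sqrt N$ of which are bad for any given example. We place a tournament on these lists and return one that beats every list that is bad for an observed example. Two lists cannot beat each other, so there is at most one leave-one-out failure.

Iterating the lemma about $\log\log N$ times gives our general bound. Put
$$
\Gamma(n,d)=\frac Cn\Big[\ln^2(d+\ln n)\ln\frac1\delta+\frac1\varepsilon\ln\frac n\delta\Big].
$$

**Theorem 2 (Deterministic selection).** *Each guarantee below holds for every $\mathcal D$, with probability at least $1-\delta$.*

*(a) For any list $\mathcal L$ of $N\ge4$ classifiers, a deterministic rule selects $\hat g\in\mathcal L$ with*
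$$
R_{\mathcal D}(\hat g)\le(1+\varepsilon)R_{\mathcal D}(\mathcal L)+\frac Cn\Big[(\ln\ln N)^2\ln\frac1\delta+\frac1\varepsilon\ln\frac n\delta\Big].
$$
*(b) For any $Q$ over $\mathcal H$, a deterministic rule selects $\hat h\in\mathcal H$, in the support of $Q$ if $Q$ is discrete, with*
$$
R_{\mathcal D}(\hat h)\le(1+\varepsilon)R_{\mathcal D}(Q)+\Gamma(n,d).
$$
*(c) For any $Q$ over any collection of classifiers, a randomized rule achieves (b) with $\Gamma(n,0)$.*

Thus any PAC-Bayes bound on a posterior learned from other data transfers to one deterministically chosen hypothesis.

### 3.2 The dimension cannot be removed

**Theorem 3 (Failure of deterministic selection).** *Fix a rational $\rho\in(0,1/2)$. For every $n$ there is $d_0$, with $\log^* d_0=O_\rho(n)$, such that every class with $d\ge d_0$ carries a finitely supported $Q$ with the following property. For each deterministic rule that selects from the support of $Q$ using $n$ examples, there is $\mathcal D$ such that $R_{\mathcal D}(Q)=\rho$ and $R_{\mathcal D}(\hat h)\ge1-\rho$ almost surely.*

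Hence all discrete posteriors can be derandomized within their supports, at a common rate, if and only if $d$ is finite.

## 4 Derandomization bounds for majority votes

Voting can do better than selection, because the errors of different voters cancel.

### 4.1 The tail certificate

For $a>0$, let
$$
w_\nu(a)=\min_{t\in[0,1]}\big(t+G_\nu(t)/a\big).
$$
For $a\le1$, this is the mean of the upper fraction $a$ of $\nu$ (Rockafellar & Uryasev, 2002). Let $I(w)=\mathrm{kl}(\min\{w,\frac12\}\|\frac12)$ and $J_\nu(a)=a\,I(w_\nu(a))$, with $J_\nu(0)=0$.

**Definition (Tail certificate).** For $\kappa\ge0$,
$$
U(\nu,\kappa)=\max\{r\ge0:\ J_\nu(2r)\le\kappa\}.
$$

To interpret this, suppose that a fraction $2r$ of the labels are fair coin flips, so that every classifier has risk at least $r$. Fitting those labels with wrong weight $w$ costs $2r\,I(w)$ nats per training example. Thus $U$ is the largest noise level that could explain the worst margins within the KL budget.

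**Proposition 4 (Properties).** *Let $q$ be the mean of $\nu$.*

*(a) $U$ is finite, nondecreasing for $\preceq$, and concave in $\kappa$. For $\Delta\ge0$, $U(\nu,\kappa)+\Delta\le U(\nu,\kappa+2\Delta)$.*

*(b) $U(\nu,\kappa)\le q+\sqrt{q\kappa}+\kappa$. If $\kappa>0$ and $\mathrm{kl}^{-1}(q,\kappa)<1/2$, then $U(\nu,\kappa)<\mathrm{kl}^{-1}(q,\kappa)$.*

*(c) For every convex $\psi\ge0$ with $\psi\ge1$ on $[1/2,1]$, we have $\min\{2U(\nu,0),1\}\le\int\psi\,d\nu$.*

*(d) If all margins are at least $\gamma>0$, that is, $\nu$ is supported on $[0,\frac{1-\gamma}2]$, then $U(\nu,\kappa)\le\kappa/\gamma^2$.*

In (c), the choices $\psi(w)=2w$ and $\psi(w)=4w^2$ give the first-order and second-order bounds. Optimizing $\psi(w)=(w-\mu)^2/(\frac12-\mu)^2$ over $\mu<\frac12$ gives the C-bound.

Our main upper bound follows. Put $\Lambda(d)=C\varepsilon^{-2}\ln^2(m+d)\ln(m/\delta)$.

**Theorem 5 (Tail bound).** *Fix $\mathcal H$ and a prior $P$.*

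*(a) A deterministic learner outputs weights $\hat Q$ over $\mathcal H$ such that, for every $\mathcal D$, with probability at least $1-\delta$,*
$$
\forall Q:\qquad B_{\mathcal D}(\hat Q)\le(1+\varepsilon)\,U\Big(\nu_S(Q),\ \frac{\mathrm{KL}(Q\|P)+\Lambda(d)}m\Big).
$$
*(b) For arbitrary $\mathcal H$, a learner that uses randomness during training achieves the same bound with $\Lambda(0)$.*

*(c) For arbitrary $\mathcal H$, a deterministic learner achieves twice the bound in (b).*

In all three cases, the deployed classifier is one fixed weighted vote of the original voters. The KL divergence is counted once, whereas second-order bounds count it twice.

### 4.2 The casting vote

The gain of a factor of 2 comes from giving one voter extra weight, so that it decides the close votes.

**Theorem 6 (Casting vote).** *Fix $Q$ and a convex $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0<\varphi(\frac12)$. From $n$ fresh examples, a deterministic rule selects $h\in\mathcal H$ and $\alpha\le\frac12$ such that, for every $\mathcal D$, with probability at least $1-\delta$,*
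$$
B_{\mathcal D}\big((1-\alpha)Q+\alpha\delta_h\big)\le(1+\varepsilon)\,\frac{\mathbb E_z\,\varphi(W_Q(z))}{2\varphi(1/2)}+\Gamma(n,d).
$$
*A randomized rule achieves this with $\Gamma(n,0)$ for arbitrary $\mathcal H$.*

Markov's inequality bounds $B_{\mathcal D}(Q)$ by $\mathbb E\,\varphi(W_Q)/\varphi(\frac12)$. Theorem 6 halves this quantity, however $Q$ was obtained.

*Proof intuition.* Draw $h\sim Q$, and draw $\alpha$ from a suitable law. The probability of an error at $z$ is then a clipped linear function of $W_Q(z)$, equal to $1/2$ at $1/2$. We take the line to be tangent to $\varphi/(2\varphi(\frac12))$. Theorem 2 then replaces the draw by a deterministic choice.

### 4.3 Optimality

Call $Q$ a *$(\nu,\kappa)$-witness* for $S$ if $\nu_S(Q)\preceq\nu$ and $\mathrm{KL}(Q\|P)\le\kappa m$.

**Theorem 7 (Lower bounds).** *Fix any distribution $\nu$ on $[0,1]$ and any $\kappa>0$, and write $U=U(\nu,\kappa)$. Both statements concern finite binary classification problems.*

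*(a) Let $0<r<\min\{U,\frac12\}$. For each $m$ there are $\mathcal H,P,\mathcal D$, with $d=m^3$, such that every classifier has risk at least $r$, while a witness exists with probability $1-o(1)$ as $m\to\infty$.*

*(b) Let $0<r<\min\{2U,1\}$. For each $m$ there are $\mathcal H,P$ with the following property. For every deterministic learner of weights $\hat Q$ there is $\mathcal D$ such that $B_{\mathcal D}(\hat Q)\ge r$ almost surely, while a witness $Q$ exists with probability $1-o(1)$. This witness also has $B_{\mathcal D}(Q)\ge r$.*

*Proof intuition.* Part (a) uses the noisy labels described above. In (b), slightly more than half of the prior weight is wrong on each hard example. A diagonal argument chooses these examples so that the learner's vote errs on every one it has not seen.

A *monotone certificate* is a sequence of functions $F_m(\nu,\kappa)$ that are nondecreasing in $\kappa$ and for $\preceq$. It is *achievable* on a family of problems if, for each $m$ and each $(\mathcal H,P)$ in the family, some learner has the following guarantee. For every $\mathcal D$, with probability at least $1-\delta$, its risk is at most $F_m(\nu_S(Q),\mathrm{KL}(Q\|P)/m)$ for all $Q$.

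**Corollary 8 (Exact price of derandomization).** *Fix $\delta$, $\nu$ and $\kappa>0$ with $U(\nu,\kappa)\le\frac12$. The minimum of $\liminf_m F_m(\nu,\kappa)$ over achievable monotone certificates is as follows.*

| Learners | Voter sets | Minimum |
|---|---|---|
| Randomized, with any output | all | $U(\nu,\kappa)$ |
| Deterministic, returning a vote over $\mathcal H$ | $d\le m^3$ | $U(\nu,\kappa)$ |
| Deterministic, returning a vote over $\mathcal H$ | all | $2U(\nu,\kappa)$ |

*Moreover, if a monotone $F_m$ bounds $B_{\mathcal D}(Q)$ itself, for all $Q$ simultaneously and on all problems, then $\liminf_m F_m(\nu,\kappa)\ge2U(\nu,\kappa)$.*

The last statement covers the PAC-Bayes-kl forms of the first-order and second-order bounds. It also shows that no sharper analysis of the unmodified vote can reach $U$.

## 5 Bound optimization

We now describe the learner of Theorem 5. It does not minimize $U$ directly. It runs multiplicative weights on the first $n\le m$ examples and averages the iterates.

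Let $\lambda=\lceil\ln m\rceil$ and
$$
\mathcal G=\{0,\tfrac1m,\dots,1\}\times\{0,\tfrac1m,\dots,\lambda\},\qquad
\tau=\frac\lambda\varepsilon\ln\frac{|\mathcal G|}\delta,\qquad
g(\eta)=\ln\frac2{1+e^{-\eta}}.
$$
For each $(t,\eta)\in\mathcal G$ with $c(t,\eta):=g(\eta)-\eta t>0$, define
$$
\varphi(u)=\max_{0\le\beta\le\eta}\big[-\beta t-\ln(1-u+ue^{-\beta})\big] \tag{1}
$$
and perform the following run.

1. Set $Q_1=P$.
2. For $i=1,\dots,n$, put $u_i=W_{Q_i}(z_i)$ and let $\beta_i$ be the least maximizer in (1) at $u_i$. Set $Q_{i+1}(dh)\propto e^{-\beta_i\ell(h,z_i)}Q_i(dh)$.
3. Record $\bar Q=\frac1n\sum_{i\le n}Q_i$ and $b=\big(\sum_{i\le n}\varphi(u_i)+\tau\big)\big/\big(m\,c(t,\eta)\big)$.

Return the triple $(\bar Q,\varphi,b)$ with the least $b$.

**Proposition 9 (Averaged posterior).** *The function $\varphi$ is nondecreasing and satisfies the assumptions of Theorem 6. With probability at least $1-\delta$,*
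$$
\frac{\mathbb E_z\,\varphi(W_{\bar Q}(z))}{\varphi(1/2)}\le(1+\varepsilon)\frac mn\,b. \tag{2}
$$
*For every sample and every $Q$,*
$$
\min\{b,2\}\le2\,U\Big(\nu_S(Q),\frac{\mathrm{KL}(Q\|P)+2\tau}m\Big). \tag{3}
$$

The learner of Theorem 5(c) takes $n=m$ and returns $\bar Q$. The other two learners reserve a fraction $\varepsilon/8$ of the sample to add a casting vote to $\bar Q$.

**Computation.** The tournament of Lemma 1 is not computationally efficient. For finite $\mathcal H$, one can instead try every voter as the casting voter and apply Fact B of Appendix A. The whole procedure then takes time polynomial in $m$ and $|\mathcal H|$, and adds $C\varepsilon^{-2}\ln|\mathcal H|$ to $\Lambda(0)$.

## 6 Related works

### 6.1 Bounds for the majority vote

Proposition 4 and Corollary 8 compare $U$ with the moment bounds. The partition bound of Leblanc & Germain (2025) also uses the individual weights, so it is not a function of the profile and the KL divergence alone. When its lower estimate of the Gibbs risk on correct predictions is zero, it is at least the PAC-Bayes-kl bound, and Proposition 4(b) applies. Their observation that uneven weights can reduce the factor of 2 is a precursor of the casting vote.

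Zantedeschi et al. (2021) and Bastian et al. (2026) apply kl-type bounds to posteriors over weight vectors. Our results apply with those votes in the role of voters. Theorem 2 then selects one weight vector deterministically, and Theorem 5 produces a vote of votes that improves on the Gibbs certificate at leading order.

Larsen & Schalburg (2025) give margin bounds for all votes that are tight up to constants. These contain a logarithmic factor that is absent from Proposition 4(d), and that suitably designed learners were already known to avoid (Larsen & Ritzert, 2022). Margin bounds use non-convex losses, so they fall outside Corollary 8 and can be smaller than $U$ on some profiles.

### 6.2 Other derandomization approaches

The case $t=0$ of our bound corresponds to the guarantee of Cesa-Bianchi et al. (1997) for randomized prediction with expert advice. Section 5 combines an entropic version of the passive-aggressive update (Crammer et al., 2006) with online-to-batch conversion (Cesa-Bianchi et al., 2004).

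Clipped linear randomized predictors appear in Balsubramani & Freund (2015), who show that they improve on the Gibbs classifier in transduction. Van der Hoeven (2020) exploits the gap between randomized prediction and surrogate losses online. Mathiasen et al. (2026) derandomize a binary predictor by thresholding it. A freely tuned threshold can take the output outside the votes over $\mathcal H$, and Theorem 7(b) does not cover such outputs.

The tournaments in Lemma 1 are due to Erdős (1963). Our diagonal argument is a finite analogue of the free-set argument of Kuratowski (1951), a relative of which was used in learning theory by Ben-David et al. (2019). Ben-David et al. (2026) show that randomness is necessary for proper positive-only learning.

### 6.3 Contributions contextualization

To our knowledge, the following are new: the exact optimum in Corollary 8, its attainment by an ordinary weighted vote, the exact factor of 2 for determinism, and deterministic selection from $O(\log^2d)$ examples.

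## 7 Numerical illustration

The table evaluates the formulas at $\kappa=0.01$, in percent. It omits the lower-order terms of every method and is not an experiment on data. The first-order bound is $2\,\mathrm{kl}^{-1}(q,\kappa)$ and the second-order bound is $4\,\mathrm{kl}^{-1}(\int w^2d\nu,2\kappa)$.

| Profile $\nu$ | First order | Second order | Gibbs (kl) | $U$ |
|---|---|---|---|---|
| $0.1\,\delta_1+0.9\,\delta_0$ | 29.5 | 68.2 | 14.8 | **13.7** |
| $0.1\,\delta_{0.5}+0.9\,\delta_{0.2}$ | 58.6 | 48.2 | 29.3 | **10.3** |
| $\delta_{0.25}$ | 62.9 | 49.0 | 31.4 | **3.8** |

The gain over the Gibbs certificate is small for unanimous voters (first row) and large when errors cancel (last row). We have not optimized $\Lambda$, and we claim no numerical advantage on small samples.

## 8 Conclusion

A majority vote need not pay for being deterministic at prediction time. Its optimal monotone certificate is $U$, which is smaller than the Gibbs certificate. Determinism during training costs a polylogarithmic term in the VC dimension, and exactly a factor of 2 when the dimension is unrestricted.

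**Future work.** We have not determined the exact optimum over non-monotone certificates. The sample complexity of deterministic selection also remains open between $\log^*d$ and $\log^2d$.

## A Results from the literature

**Fact A (Assouad, 1983; Vapnik & Chervonenkis, 1971).** The sets $\{h:\ell(h,z)=1\}$, indexed by $z$, have VC dimension less than $2^{d+1}$. Consequently, for every $Q$ and $n$, there is a list $\mathcal L$ of $N$ hypotheses, with $4\le N\le C2^dn^3$, such that $\sup_z|W_{\mathcal L}(z)-W_Q(z)|\le1/n$. If $Q$ is discrete, the list can be taken in its support. We fix one such list for each $Q$ and $n$.

**Fact B (Bernstein's inequality and a union bound).** Among $N$ classifiers, a minimizer of the empirical risk on $n$ examples has, with probability at least $1-\delta$, risk at most $(1+\varepsilon)\min_g R_{\mathcal D}(g)+C\ln(N/\delta)/(\varepsilon n)$.

**Fact C (Change of measure).** For bounded $f$ and all $P,Q$, we have $-\ln\mathbb E_Pe^{-f}\le\mathbb E_Qf+\mathrm{KL}(Q\|P)$.

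## B Mathematical proofs

### B.1 Proof of Lemma 1

Let $K=\lceil\sqrt N\rceil$, $p=sK$, $M=16^p$ and $k=\lceil2sK/\zeta^2\rceil$. Then $k\le5s\sqrt N/\zeta^2$.

*Blocks.* Draw $M$ independent uniform elements of $[N]^k$, and call them blocks. A block is *bad* for $A\subseteq[N]$ if the fraction of its entries in $A$ exceeds $|A|/N+\zeta$. By Hoeffding's inequality, this has probability at most $e^{-2k\zeta^2}$. The probability that some $A$ has $K$ or more bad blocks is therefore at most
$$
2^NM^Ke^{-2k\zeta^2K}\le\exp\big(K^2\ln2+3sK^2-4sK^2\big)<1.
$$
Fix blocks, indexed by $[M]$, such that every $A$ has fewer than $K$ bad blocks. Call an index bad for $z$ if its block is bad for the set of entries of $\mathcal L$ that err on $z$.

*Tournament.* Orient the edges of the complete graph on $[M]$ independently and uniformly. The probability that, for some set of $p$ vertices, no outside vertex beats them all is at most
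$$
M^p(1-2^{-p})^{M-p}\le\exp\big(3p^2-8^p+\tfrac12\big)<1.
$$
Fix a tournament in which every set of at most $p$ vertices is beaten by a single outside vertex.

*The map.* Given $s$ examples, at most $p$ indices are bad for at least one of them. Return the block of the least vertex that beats all those indices.

Consider $s+1$ examples, and let $v_i$ be the vertex returned when $z_i$ is omitted. Suppose that $v_i$ is bad for $z_i$ and $v_j$ is bad for $z_j$, with $i\ne j$. Since $z_j$ was used to compute $v_i$, the vertex $v_i$ beats $v_j$. Likewise $v_j$ beats $v_i$, which is impossible. So $v_i$ is bad for $z_i$ for at most one $i$. Exchangeability gives the probability bound $1/(s+1)$. ∎

### B.2 Proof of Theorem 2

**(a)** Let $T=\lceil\log_2\log_2N\rceil$, $k=\lceil\log_2(2/\delta)\rceil$ and $s=\lfloor n/(2kT)\rfloor$. If $s=0$, the claimed bound exceeds 1 for large $C$. Assume $s\ge1$.

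One *run* applies Lemma 1 successively $T$ times, starting from $\mathcal L$, with $\zeta=1/n$ and a fresh batch of $s$ examples each time. The list sizes satisfy $N_{j+1}\le5n^3\sqrt{N_j}$. By induction, $N_j\le25n^6N^{2^{-j}}$, so $N_T\le50n^6$.

Let $E$ be the set of $z$ at which some round increases $W(z)$ by more than $1/n$. Applying Lemma 1 conditionally on the earlier batches gives $\mathbb E\,\mathcal D(E)\le T/(s+1)$. By Markov's inequality, with probability at least $1/2$,
$$
\mathcal D(E)\le\frac{2T}{s+1}\le\frac{4kT^2}n.
$$
On this event, the final list has average risk at most $R_{\mathcal D}(\mathcal L)+(T+4kT^2)/n$.

Perform $k$ independent runs, which use at most $n/2$ examples. With probability at least $1-\delta/2$, one of them succeeds. The union of the final lists, which has at most $50kn^6$ members, then contains a classifier with risk at most the value above. Apply Fact B to this union and the remaining examples, with confidence parameter $\delta/2$.

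**(b)** Apply (a) to the list from Fact A. Its average risk is at most $R_{\mathcal D}(Q)+1/n$, and $\ln\ln N\le C+\ln(d+\ln n)$.

**(c)** Draw $\lceil n^2\ln(2/\delta)\rceil$ classifiers from $Q$. By Hoeffding's inequality, their average risk is at most $R_{\mathcal D}(Q)+1/n$ with probability at least $1-\delta/2$. Apply Fact B. ∎

### B.3 A diagonal lemma, and proof of Theorem 3

Fix integers $m,k\ge1$ and numbers $0<\rho'<\rho<1$, with $\rho$ rational. For $j=1,\dots,k$, define
$$
K_j=k^m\prod_{i<j}2^{T_i},
$$
and let $T_j$ be the least integer such that $\rho T_j$ is an integer and $(\rho-\rho')T_j\ge K_j+1$.

Let $\mathcal H=\prod_{j\le k}[T_j]$, with the uniform prior $P$. There is one example $e_0$ on which no voter errs. For each $j$ and each $A\subseteq[T_j]$ of size $\rho T_j$, there is an example $e_{j,A}$ on which $h$ errs exactly when $h_j\in A$. To obtain a binary classification problem, give every example the label $+1$ and let $h$ predict $-1$ where it errs.

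**Lemma 10 (Diagonalization).** *For every deterministic map $S\mapsto\hat Q(S)$ on samples of size $m$, there are sets $A_1,\dots,A_k$ with the following property. If $S$ consists of examples from $\{e_0,e_{1,A_1},\dots,e_{k,A_k}\}$ and omits $e_{j,A_j}$, then $W_{\hat Q(S)}(e_{j,A_j})\ge\rho'$.*

*Proof.* We first claim that, given at most $K_j$ distributions $\pi_l$ on $[T_j]$, some set $A$ of size $\rho T_j$ has $\pi_l(A)\ge\rho'$ for all $l$. Consider the polytope
$$
\Big\{x\in[0,1]^{T_j}:\ \sum_ix_i=\rho'T_j,\ \ \langle\pi_l,x\rangle=\rho'\text{ for all }l\Big\}.
$$
It contains the constant vector $\rho'$, so it has a vertex. A vertex has at most $K_j+1$ coordinates strictly between 0 and 1. Its support therefore has size at most $\rho'T_j+K_j+1\le\rho T_j$. Any set of size $\rho T_j$ containing this support proves the claim.

Now choose the sets in the order $A_k,A_{k-1},\dots,A_1$. At step $j$, the sets $A_i$ with $i>j$ are fixed. A sample that omits index $j$ is then determined by a sequence in $(\{0,\dots,k\}\setminus\{j\})^m$ and by the still unknown tuple $(A_i)_{i<j}$. There are at most $K_j$ possibilities. For each one, take the law of $h_j$ under the output $\hat Q(S)$, and choose $A_j$ by applying the claim to these laws. The property for index $j$ holds however the remaining sets are chosen. ∎

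**Proof of Theorem 3.** Use the construction with $m=n$, $k=\lceil n/\rho\rceil$ and $\rho'=\rho/2$. View a selection rule as returning a point mass, apply Lemma 10, and let $\mathcal D$ be uniform on the $k$ examples $e_{j,A_j}$. Then $R_{\mathcal D}(P)=\rho$. On each omitted example, the selected hypothesis has loss at least $\rho'>0$, hence loss 1. Its risk is at least $1-n/k\ge1-\rho$.

Let $d_0\le1+\sum_j2^{T_j}$ be the number of examples in the construction. In a class with $d\ge d_0$, identify these examples with a shattered set. Choose one hypothesis for each loss pattern of the construction, and let $Q$ be uniform on the chosen hypotheses. This reproduces the construction inside the class.

Finally, $T_j=O_\rho\big(k^n2^{\sum_{i<j}T_i}\big)$. Each of the $k$ steps therefore adds a bounded number of exponentials, and $\log^*d_0=O_\rho(n)$. ∎

### B.4 Proof of Proposition 4

Direct maximization gives $I(w)=\sup_{\eta\ge0}[g(\eta)-\eta w]$ for $w\ge0$. Hence, for $a\ge0$,
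$$
J_\nu(a)=\sup_{t\in[0,1],\ \eta\ge0}\big[a\,c(t,\eta)-\eta\,G_\nu(t)\big]. \tag{4}
$$

**(a)** By (4), $J_\nu$ is convex. It is nonnegative and vanishes at 0, so it is nondecreasing. Since $c\le\ln2$, we have $J_\nu(a+x)\le J_\nu(a)+x\ln2$ for $x\ge0$. This gives continuity and the inequality involving $\Delta$. Since $w_\nu(a)\le1/a$, the function $J_\nu$ tends to infinity, so $U$ is finite. Convexity of $J_\nu$ gives concavity of $U$ in $\kappa$, and (4) gives monotonicity for $\preceq$.

**(b)** Taking $t=0$ gives $w_\nu(2r)\le q/(2r)$. For $r>q$, put $\Delta=r-q$. Then
$$
J_\nu(2r)\ge2r\,\mathrm{kl}\Big(\frac q{2r}\Big\|\frac12\Big)=q\ln\frac qr+(r+\Delta)\ln\Big(1+\frac\Delta r\Big). \tag{5}
$$
By Pinsker's inequality, this is at least $(r-q)^2/r$. Solving $(r-q)^2\le\kappa r$ gives the first claim.

The function $x\mapsto(x+\Delta)\ln(1+\Delta/x)$ has derivative $\ln(1+\Delta/x)-\Delta/x<0$. If $r<1/2$, its value at $r$ therefore exceeds its value at $1-r$. So (5) gives $J_\nu(2r)>\mathrm{kl}(q\|r)$. At $r=\mathrm{kl}^{-1}(q,\kappa)$ the right side equals $\kappa$, and hence $U<r$.

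**(c)** Let $a=\min\{2U(\nu,0),1\}$, and assume $a>0$. Since $J_\nu(a)=0$, the upper fraction $a$ of $\nu$ has mean at least $1/2$. Jensen's inequality on that fraction gives $\int\psi\,d\nu\ge a\,\psi(w_\nu(a))\ge a$.

**(d)** Taking $t=(1-\gamma)/2$ gives $w_\nu(a)\le(1-\gamma)/2$. Pinsker's inequality then gives $J_\nu(2r)\ge r\gamma^2$. ∎

### B.5 Proof of Theorem 6

Let $f=\varphi/(2\varphi(\frac12))$, and let $\sigma$ be a subgradient of $f$ at $1/2$. Since $f(0)=0$ and $f(\frac12)=\frac12$, we have $\sigma\ge1$. Since $f$ is convex and nonnegative,
$$
\chi(u):=\min\Big\{1,\ \big(\tfrac12+\sigma(u-\tfrac12)\big)_+\Big\}\le f(u).
$$
For $\theta\in(0,1]$, put
$$
\alpha(\theta)=\frac\theta{\sigma-1+2\theta}\le\frac12,\qquad
v(\theta)=\frac{\alpha(\theta)}{2(1-\alpha(\theta))}=\frac\theta{2(\sigma-1+\theta)}.
$$
Let $V_{\theta,h}$ be the vote with weights $(1-\alpha(\theta))Q+\alpha(\theta)\delta_h$. At an example with $u=W_Q(z)$, its wrong weight is $(1-\alpha)u+\alpha\ell(h,z)$. Its loss is therefore
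$$
\begin{cases}
0,&u<\frac12-v,\\
\ell(h,z),&\frac12-v\le u<\frac12+v,\\
1,&u\ge\frac12+v.
\end{cases} \tag{6}
$$

We claim that the mean of (6) is $\chi(u)$ when $h\sim Q$ and $\theta$ is independent and uniform. This is immediate for $u\in\{0,1\}$. It is also immediate for $\sigma=1$, where $v=1/2$ and $\chi(u)=u$. For $\sigma>1$, the variable $v$ has no atoms, and for $0\le x<1/2$,
$$
F(x):=\mathbb P(v\le x)=\min\Big\{1,\frac{(\sigma-1)x}{1/2-x}\Big\}.
$$
At $u=\frac12+x$, the mean of (6) is $u+(1-u)F(x)=\min\{1,\frac12+\sigma x\}$. At $u=\frac12-x$, it is $u(1-F(x))=(\frac12-\sigma x)_+$. This proves the claim.

The average risk of $V_{\theta,h}$ is thus at most $\mathbb E_zf(W_Q(z))$. Theorem 2(c), applied to the law of $V_{\theta,h}$, proves the randomized statement.

For the deterministic statement, restrict $\theta$ to $\{1/n,\dots,1\}$. For fixed $(h,z)$, the loss (6) is monotone in $\theta$, so its mean changes by at most $1/n$. Next, draw $h$ from the list given by Fact A for $Q$, keeping the component $(1-\alpha)Q$ unchanged. For fixed $(\theta,z)$, the loss (6) is either constant in $h$ or equal to $\ell(h,z)$. Its mean therefore changes by at most a further $1/n$.

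We obtain a list of at most $C2^dn^4$ votes with average risk at most $\mathbb E_zf(W_Q(z))+2/n$. Apply Theorem 2(a). ∎

### B.6 Proof of Proposition 9

Each function maximized in (1) is convex and nondecreasing in $u$, and so is $\varphi$. Taking $\beta=0$ gives $\varphi\ge0$. Also $\varphi(0)=0$, $\varphi\le\lambda$ and $\varphi(\frac12)\ge c(t,\eta)>0$. At least one run is performed, because $c(0,1/m)>0$.

*Proof of (2).* Fix a run. Put $X_i=\varphi(u_i)\in[0,\lambda]$ and $\mu_i=\mathbb E_z\varphi(W_{Q_i}(z))$. Then $\mu_i$ is the conditional mean of $X_i$ given $z_1,\dots,z_{i-1}$. Convexity of the exponential gives
$$
\mathbb E\big[e^{-\varepsilon X_i/\lambda}\mid z_1,\dots,z_{i-1}\big]\le\exp\big(-(1-e^{-\varepsilon})\mu_i/\lambda\big).
$$
Hence $\exp\big(\sum_i[(1-e^{-\varepsilon})\mu_i-\varepsilon X_i]/\lambda\big)$ has mean at most 1. Apply Markov's inequality, a union bound over $\mathcal G$, and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$. With probability at least $1-\delta$, all runs satisfy
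$$
\sum_{i\le n}\mu_i\le(1+\varepsilon)\Big(\sum_{i\le n}X_i+\tau\Big).
$$
By Jensen's inequality, $\mathbb E_z\varphi(W_{\bar Q}(z))\le\frac1n\sum_i\mu_i$. Dividing by $\varphi(\frac12)\ge c(t,\eta)$ gives (2).

*Proof of (3).* Write $\nu=\nu_S(Q)$. In each run, the normalizing constants $1-u_i+u_ie^{-\beta_i}$ multiply to $\mathbb E_{h\sim P}\exp(-\sum_i\beta_i\ell(h,z_i))$. Fact C gives
$$
\sum_{i\le n}\varphi(u_i)\le\mathrm{KL}(Q\|P)+\sum_{i\le n}\beta_i\big(W_Q(z_i)-t\big)\le\mathrm{KL}(Q\|P)+\eta\,m\,G_\nu(t).
$$
Let $a=\min\{b,2\}$, with $b$ the returned value, and define
$$
\Phi(t,\eta)=a\,g(\eta)-\eta\big(at+G_\nu(t)\big).
$$
Since $b$ is the least value over all runs,
$$
\Phi(t,\eta)\le\frac{\mathrm{KL}(Q\|P)+\tau}m\qquad\text{for all }(t,\eta)\in\mathcal G.
$$
This includes the grid points with $c(t,\eta)\le0$, where $\Phi\le0$.

We now pass from the grid to all $t\in[0,1]$ and $\eta\ge0$. Replacing $\eta>\lambda$ by $\lambda$ decreases $\Phi$ by at most $a\ln(1+e^{-\lambda})\le2/m$. The function $g$ is $\frac12$-Lipschitz and $G_\nu$ is 1-Lipschitz. So rounding both coordinates down to the grid decreases $\Phi$ by at most a further $(1+\lambda)/m$.

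Since $\lambda\ge2$ and $|\mathcal G|\ge28$, we have $\lambda+3\le\tau$. By (4),
$$
J_\nu(a)=\sup\Phi\le\frac{\mathrm{KL}(Q\|P)+2\tau}m,
$$
which is (3). ∎

### B.7 Proof of Theorem 5

**(c)** Apply Proposition 9 with $n=m$. Markov's inequality and (2) give $B_{\mathcal D}(\bar Q)\le(1+\varepsilon)b$. Since $B_{\mathcal D}\le1$, we may replace $b$ by $\min\{b,2\}$. Conclude with (3) and $2\tau\le\Lambda(0)$.

**(a)** Proposition 4(a) gives $U(\nu,\kappa)\ge\kappa/2$, so the statement is trivial if $\Lambda(d)\ge2m$. Otherwise, for a large enough constant in $\Lambda$, the integer $n'=\lfloor\varepsilon m/8\rfloor$ is at least $\max\{3,\varepsilon m/16\}$.

Apply Proposition 9 to the first $m-n'$ examples. Conditionally on them, apply Theorem 6 to $(\bar Q,\varphi)$ and the last $n'$ examples. Use the parameters $(\varepsilon/8,\delta/2)$ in both steps. Since $(1+\varepsilon/8)^2/(1-\varepsilon/8)\le1+\varepsilon$ and $B_{\mathcal D}\le1$, with probability at least $1-\delta$,
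$$
B_{\mathcal D}(\hat Q)\le(1+\varepsilon)\frac{\min\{b,2\}}2+\Gamma(n',d).
$$
With these parameters and a large enough constant in $\Lambda$, we have $2\tau\le\Lambda(d)/2$ and $2\Gamma(n',d)\le\Lambda(d)/(2m)$. Apply (3), then absorb $\Gamma$ into the second argument of $U$ using Proposition 4(a).

**(b)** Repeat the proof of (a) with the randomized rule of Theorem 6. ∎

### B.8 Proof of Theorem 7

Both parts use the following observation. Let $0<a\le1$ and $w=\min\{w_\nu(a),\frac12\}$. Suppose that $W_Q$ equals $w$ on at most $am$ sample points and equals 0 on the others. Then $\nu_S(Q)\preceq\nu$. Indeed, $aw\le at+G_\nu(t)$ for every $t\in[0,1]$, so
$$
G_{\nu_S(Q)}(t)\le a(w-t)_+\le G_\nu(t).
$$

**(a)** Take $a=\min\{2U,1\}>2r$, so that $a\,\mathrm{kl}(w\|\frac12)=J_\nu(a)\le\kappa$. The inputs are $0,1,\dots,m^3$. Input 0 has mass $1-2r$ and label $+1$. The other inputs, called hard, share mass $2r$ equally and have uniformly random labels. Every classifier has risk at least $r$.

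Let $\mathcal H$ consist of all functions with $h(0)=+1$, and let $P$ be uniform. Then $d=m^3$. With probability at least $1-1/m-e^{-2m(a-2r)^2}$, the sample contains at most $am$ hard examples and their inputs are distinct.

On this event, let $Q$ be the product distribution that errs with probability $w$ on each observed hard example and is uniform on the other hard inputs. Then $\mathrm{KL}(Q\|P)\le am\,\mathrm{kl}(w\|\frac12)\le\kappa m$. By the observation, $Q$ is a witness.

**(b)** Choose $r<a'<a<\min\{2U,1\}$. By convexity of $J_\nu$,
$$
a\,\mathrm{kl}(w\|\tfrac12)=J_\nu(a)\le\frac a{2U}\,\kappa<\kappa.
$$
We can thus choose a rational $\rho\in(\frac12,1)$ with $a\,\mathrm{kl}(w\|\rho)\le\kappa$. Choose $\rho'\in(\frac12,\rho)$, and choose $k$ with $a'(1-m/k)\ge r$. Take $\mathcal H$ and $P$ from Section B.3.

Given the learner, let $A_1,\dots,A_k$ be as in Lemma 10. Let $\mathcal D$ give mass $1-a'$ to $e_0$ and mass $a'/k$ to each $e_{j,A_j}$. Every sample omits at least $k-m$ of these hard examples, and the learned vote has wrong weight at least $\rho'>1/2$ on each omitted one. Hence $B_{\mathcal D}(\hat Q)\ge r$.

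With probability at least $1-e^{-2m(a-a')^2}$, at most $am$ sample points are hard. Define a product distribution $Q$ as follows. If $e_{j,A_j}$ was observed, coordinate $j$ spreads mass $w$ uniformly on $A_j$ and mass $1-w$ uniformly on its complement. Every other coordinate is uniform.

Each observed index contributes $\mathrm{kl}(w\|\rho)$ to the divergence, so $\mathrm{KL}(Q\|P)\le\kappa m$. By the observation, $Q$ is a witness. On every omitted hard example, $W_Q=\rho>1/2$, so $B_{\mathcal D}(Q)\ge r$. ∎

### B.9 Proof of Corollary 8

For the upper bounds, use Theorem 5 with $\varepsilon=m^{-1/4}$. Both $\Lambda(0)$ and $\Lambda(m^3)$ are then $o(m)$. By Proposition 4(a), the resulting certificates are monotone and $U$ is continuous at $\kappa>0$. They therefore converge to the three stated values.

For the lower bounds, take the problems of Theorem 7. For large $m$, the event that the certificate holds intersects the event that a witness $Q$ exists. On the intersection,
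$$
r\le F_m\big(\nu_S(Q),\mathrm{KL}(Q\|P)/m\big)\le F_m(\nu,\kappa).
$$
For the first two rows, use Theorem 7(a) and let $r\uparrow U$. For the third row, use Theorem 7(b) and let $r\uparrow2U$. The final statement follows in the same way from the inequality $B_{\mathcal D}(Q)\ge r$ in Theorem 7(b). ∎
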